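# At Bounded Control Strength, Capacity Cannot Replace Interventions in Generic Wide Causal Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

State-based fine-tuning adds token-wise controls to the hidden states of a frozen transformer, and every intervention costs inference time. Recent work proposes to intervene less often and compensate with higher rank, supported by an error bound quadratic in the control strength γ. We show that attention prevents this exchange.

Our results hold for almost every causal LLaMA-style transformer satisfying an explicit width condition, which the shapes of LLaMA2-7B and Mistral-7B meet. They use only next-token distributions on ordinary token strings. Suppose that a coarse control of strength O(γ) skips a layer at which a linear layerwise control of size γ acts. Then its worst-case error at a fixed context length is Ω(γ), the order of the error made by not adapting at all. Its rank, feature pool and router are otherwise unrestricted. For almost every linear layerwise control of any size, a positive error floor holds at each finite strength bound.

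Some restriction on strength is necessary: with rotary positions, one unrestricted intervention reproduces every token-wise adaptation exactly. Our constants and context lengths depend on the backbone and are not explicit.

## 1 Introduction

State-based methods leave pretrained weights untouched and learn corrections to hidden states (Zhang et al., 2025; Nguyen et al., 2026). These corrections are evaluated in every forward pass, so their number matters. SURF (Anonymous, 2026) reduces this number by giving each group of consecutive layers a single control, assembled from a shared pool of rank-one features.

The analysis of SURF describes an *intervention–capacity trade-off*. Several controls of strength γ can be replaced by one whose capacity is their total rank, with error $O(\gamma^2)$. That analysis treats the state as a single vector. In a transformer the state is a sequence: the frozen layers mix its tokens, while a control sees one token at a time. Two questions therefore remain.

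**(RQ1)** Can enough capacity compensate for a removed intervention when controls are token-wise?

**(RQ2)** If it cannot, which resource can?

We answer both by showing that the outputs of an adapted model reveal where its controls act. Our contributions are as follows.

- **Stable rigidity (Theorem 3.4).** Under a width condition and a generic regularity condition, two adaptations of bounded strength with nearly equal outputs have nearly equal feed-forward inputs, in every layer, on one-token strings. Controls that bypass an attention block may have unlimited capacity and may be discontinuous. Other controls must respect a total rank budget, and some such budget is necessary.
- **Lower bounds for coarsening and sharing (Theorem 4.1).** For almost every such backbone, skipping an active layer of a weak linear control costs $\Omega(\gamma)$ among coarse controls of strength $O(\gamma)$. So does using a feature pool smaller than the joint output rank of the original controls.
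- **One intervention versus L (Theorem 4.2).** For almost every such rotary backbone, exactly reproducing a generic linear layerwise control takes all $L$ group controls if their strength is finite. It takes one if strength is unrestricted.

## 2 Motivation

### 2.1 Token-Wise Controls on a Frozen Decoder

**Backbone.** The decoder has a finite vocabulary $\mathcal V$, width $d$ and $L$ layers. Let $N(x)=x/\sqrt{|x|^2+\epsilon_0}$, with $\epsilon_0>0$, be RMSNorm with its gains absorbed into the weights. Layer $\ell$ consists of $\Phi_{2\ell-1}=\mathrm{id}+\mathrm{Attn}_\ell$ and $\Phi_{2\ell}=\mathrm{id}+\mathrm{FFN}_\ell$, where

$$\mathrm{Attn}_\ell(X)_i=\sum_h W_{\ell h}\sum_{j\le i}\operatorname{softmax}_j\big(\langle Q_{\ell h}N(x_i),\Omega^{j-i}K_{\ell h}N(x_j)\rangle\big)N(x_j),$$

$$\mathrm{FFN}_\ell(x)=U_\ell\,\eta_\ell(N(x)),\qquad \eta_\ell(w)_j=\mathrm{SiLU}(\alpha_{\ell j}\cdot w)(\beta_{\ell j}\cdot w),\quad j\le d_{\rm ff}.$$

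Here $W_{\ell h}=O_{\ell h}V_{\ell h}$, and $\Omega$ is a fixed orthogonal matrix encoding rotary positions. Heads may share keys and values. Let $d_v$ be the generic rank of $W_\ell=\sum_hW_{\ell h}$.

The next-token distribution is $\operatorname{softmax}(W_{\rm out}N(x))$, where $x$ is the final state of the last token. We always assume that $[W_{\rm out},\mathbf 1]$ has rank $d+1$, which is generic when $|\mathcal V|>d$. "Almost every backbone" refers to Lebesgue measure on all weights, including the embeddings.

**Controls.** A control $g$ may write at every site $k\in\{2\ell-1,2\ell\}$. With $x_i^0$ the embedding and $\tilde x_i^k=\Phi_k(X^{k-1})_i$, the states are

$$x_i^k=\tilde x_i^k+f_k(x_i^0,\dots,x_i^{2\ell-2})+B_k\psi_k(x_i^0,\dots,x_i^{k-1},\tilde x_i^k).\tag{1}$$

The functions $f_k,\psi_k$ are arbitrary and do not depend on $i$, and $B_k$ has orthonormal columns.

The *bypass part* $f_k$ reads only states that precede the latest attention block, and we never restrict its capacity. The *serial rank* is $\rho(g)=\sum_k\operatorname{rank}B_k$. Layerwise controls, SURF with any grouping, and constant steering vectors have $\rho=0$. The serial term covers feed-forward adapters and edits in the style of ReFT (Wu et al., 2024) applied at all positions.

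**Strength and error.** The *strength* $\|g\|$ is the least $\gamma\in[0,\infty]$ such that every $F\in\{f_k,\psi_k\}$ and every token $a$ satisfy

$$|F(\xi_a)|\le\gamma,\qquad |F(\xi)-F(\xi_a)|\le\gamma|\xi-\xi_a|.\tag{2}$$

Here $\xi_a$ is the argument that $F$ receives on the one-token string $a$, and $\xi$ ranges over the arguments it receives on all strings.

This relaxes the magnitude and Lipschitz bounds that define strength in the SURF analysis. In particular, a top-$k$ routed control has finite strength whenever no routing tie occurs on a one-token string.

Let $\mathrm{err}_n(g,g')$ be the largest total variation distance between the two next-token distributions over strings of length at most $n$.

**Width condition.** Put

$$p=\min\{d_v,\ d_{\rm ff}-2d\},\qquad s=p-\lceil\sqrt{2dL}\,\rceil,\qquad \rho_*=s-2L.$$

Throughout, we assume

$$|\mathcal V|>d,\qquad \rho_*\ge0.\tag{W}$$

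| Shape | $d$ | $L$ | $d_v$ | $d_{\rm ff}$ | $\rho_*$ |
|---|---|---|---|---|---|
| LLaMA2-7B | 4096 | 32 | 4096 | 11008 | 2240 |
| Mistral-7B | 4096 | 32 | 1024 | 14336 | 448 |

### 2.2 Why the Quadratic Bound Does Not Settle the Question

Theorem 3.1 of Anonymous (2026) transports each fine control to the end of its group using the Jacobians of the intervening layers. Applied to a sequence, the resulting correction at one position depends on the other positions. It is therefore not presented in the form (1).

This observation alone gives no lower bound. A different token-wise control might succeed, possibly by changing all the hidden states. A token's state also contains information about its context, which a large control might extract. We need a measurable feature of the outputs that such a control cannot imitate.

## 3 Methodology

We obtain this feature in two stages. **Stage 1** extracts a product of frozen Jacobians from the outputs. **Stage 2** shows that this product determines the points at which the Jacobians were evaluated. Proofs are in Appendix A.

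### 3.1 Stage 1: Isolating the Path Through All Attention Blocks

Fix a token $a$, and let $Z=(z^0,\dots,z^{2L})$ be its states under $g$. Every position of the string $aa\cdots a$ has these states. Write $y_\ell=z^{2\ell-1}$ for the feed-forward inputs, $Y(g)=(y_1,\dots,y_L)$, and $y_{L+1}=z^{2L}$. Primes refer to a second control $g'$.

Consider the string that starts with $m$ copies of a token $b$ and continues with copies of $a$. At position $tm$, the first attention block passes on a signal of order $1/t$. Each further attention block averages this signal and contributes a factor $\log t$. The slowest decay thus comes from the path through all $L$ attention blocks, and a bypass control lies outside that path.

To describe its coefficient, put

$$J_\ell(y)=I+D\mathrm{FFN}_\ell(y),\qquad E_{2\ell}=J_\ell(y_\ell),\qquad E_{2\ell-1}=W_\ell DN(z^{2\ell-2}),$$

and $E_{>k}(Z)=E_{2L}\cdots E_{k+1}$. With $u_a$ the normalized embedding of $a$, define

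$$\kappa_h(a,b)=\lim_{n\to\infty}\frac1n\sum_{r<n}e^{\langle Q_{1h}u_a,\Omega^{-r}K_{1h}u_b\rangle},\qquad v_b=\sum_h\frac{\kappa_h(a,b)}{\kappa_h(a,a)}W_{1h}(u_b-u_a).$$

By Weyl's equidistribution theorem, the limit is a Haar integral over the compact group generated by $\Omega$.

**Proposition 3.1 (Long-Range Response).** *Fix a backbone, a token $a$ and $\gamma_0>0$. There is a constant $C$ such that every integer $T\ge3$ admits a length $n$ with the following property. If $\|g\|,\|g'\|\le\gamma\le\gamma_0$, then some subspace $S$ of dimension at most $\rho(g)+\rho(g')$ satisfies, for all tokens $b$,*

$$\operatorname{dist}\big((E_{>1}(Z)-E_{>1}(Z'))v_b,\ S\big)\le C\Big(T\,\mathrm{err}_n(g,g')+\frac{\gamma}{\log T}\Big).\tag{3}$$

### 3.2 Stage 2: Separating Hidden States in Rank

Fix distinct tokens $b_1,\dots,b_p\ne a$. For $Y\in\mathbb R^{dL}$ define the $d\times p$ *signature*

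$$\Theta(Y)=J_L(y_L)W_LJ_{L-1}(y_{L-1})\cdots W_2J_1(y_1)\,[v_{b_1},\dots,v_{b_p}].$$

Serial controls and normalization corrupt the observed signature by a low-rank matrix and a scalar factor. We therefore need different signatures to remain far apart in rank, whatever the scalar.

**Definition 3.2 (Regularity).** A point $Y$ is *regular* if:

- **(R1)** $\operatorname{rank}(\Theta(Y)-c\,\Theta(Y'))\ge s$ for all $Y'\neq Y$ and $c\in\mathbb R$.
- **(R2)** $\operatorname{rank}(c\,\Theta(Y)+D\Theta(Y)[\zeta])\ge s$ for all $(c,\zeta)\neq0$.

**Proposition 3.3 (Generic Regularity).** *Assume (W). Fix a token $a$ and a Borel control $g$. For almost every backbone, either one of $y_1,\dots,y_L$ is zero or $Y(g)$ is regular.*

Together, the two stages give our central estimate. Regularity is required for only one of the two controls.

**Theorem 3.4 (Stable Rigidity).** *Assume (W). Fix a backbone, a token $a$, a regular point $Y_0$ and $\gamma_0>0$. There are a neighborhood $\mathcal U$ of $Y_0$ and a constant $A$ with the following property. Suppose that*

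$$\|g\|,\|g'\|\le\gamma\le\gamma_0,\qquad \rho(g)+\rho(g')\le\rho_*,\qquad Y(g)\in\mathcal U,$$

*and that $\delta=\max_{\ell\le L+1}|y_\ell-y'_\ell|$ is positive. Then*

$$\mathrm{err}_n(g,g')\ \ge\ \delta\,e^{-A\gamma/\delta},\tag{4}$$

*where $n$ depends on $g,g',\gamma$ only through an upper bound on $\gamma/\delta$.*

*Remark 3.5 (The rank budget).* The theorem fails if $\rho_*$ is replaced by $d$. Add a constant $u$ at site $2\ell-1$, and add $\Phi_{2\ell}(y-u)-\Phi_{2\ell}(y)$ at site $2\ell$, where $y=x^{2\ell-1}$. This changes $y_\ell$ and no output. When $d_v=d$, $d_{\rm ff}\ge3d$ and $L=o(d)$, the budget $\rho_*=(1-o(1))d$ is therefore asymptotically optimal.

## 4 Main Results

A *linear layerwise control* $G=(G_1,\dots,G_L)$ adds $G_\ell x^{2\ell-2}$ at the output of layer $\ell$.

A *coarse control* is any control $g'$ that writes only at layer outputs and has $\rho(g')\le\rho_*$. It *skips* layer $\ell$ if it writes nothing there. Every token-wise group control is coarse, whatever its rank or router. Any grouping into fewer than $L$ groups skips a layer.

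**Theorem 4.1 (Capacity Does Not Replace Interventions).** *Assume (W). Almost every backbone has the following properties.*

***(i) Weak controls.*** *For every linear layerwise control $G$ and every $\Lambda>0$, there are $c,\gamma_0>0$ and a length $n$ such that*

$$\mathrm{err}_n(\gamma G,g')\ge c\,\gamma\qquad(0<\gamma\le\gamma_0)$$

*for every coarse control with $\|g'\|\le\Lambda\gamma$ that satisfies either of these conditions:*

- *it skips a layer with $G_\ell\ne0$;*
- *all vectors that it writes lie in one subspace of dimension less than $D=\operatorname{rank}[G_1,\dots,G_L]$.*

***(ii) Controls of any size.*** *Fix ranks $r_\ell\ge0$, and write $G_\ell$ as a product of $d\times r_\ell$ and $r_\ell\times d$ factors. For almost every choice of factors and every $\Lambda>0$, there are $c>0$ and $n$ such that*

$$\mathrm{err}_n(G,g')\ge c$$

*for every coarse control with $\|g'\|\le\Lambda$ that skips a layer with $r_\ell>0$.*

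The zero control has error $O(\gamma)$ in (i). The optimal coarsening error at strength $O(\gamma)$ is therefore $\Theta(\gamma)$, and the quadratic rate is unattainable by token-wise controls. This remains true for generic backbones whose adjacent layers are arbitrarily similar, although $c$ depends on the backbone.

The second condition in (i) covers every shared pool of fewer than $D$ rank-one features, with any router, even when no layer is skipped.

There are finitely many strings of length at most $n$. Both bounds thus also hold, with smaller constants, in expectation under any fixed prompt distribution of full support.

**Theorem 4.2 (One Unrestricted Intervention).** *Let $L\ge2$ and $d\ge2$. Suppose that $\Omega$ rotates some plane by an irrational multiple of $\pi$, as in standard rotary encoding. For almost every backbone and every control $g$, a single bypass control on the last layer reproduces the outputs of $g$ on all strings. For each $n$, a smooth, compactly supported control of this kind does so on all strings of length at most $n$.*

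Take a generic linear control acting at all $L$ layers. At any fixed context length, one smooth intervention reproduces it. By Theorem 4.1(ii), the strength of that intervention must diverge with the length. Exact reproduction at all lengths by a coarse control of finite strength takes $L$ interventions. This answers RQ2: an intervention can be removed at vanishing error only by letting strength grow without bound.

## 5 Related Work

**State-based adaptation.** Zhang et al. (2025), Nguyen et al. (2026) and Anonymous (2026) develop the controls studied here. The last two give constructive expressivity results in linear or perturbative regimes. Adila et al. (2026) compare steering locations within a block and relate them to weight updates. Theorem 4.1 is a converse for the complete network, against controls that need not preserve any intermediate state.

**Identifiability.** Henry et al. (2025) and Konda (2026a) identify the parameters of plain attention stacks. The closest result is that of Konda (2026b), who identifies the weights of LLaMA-style decoders from exact equality on soft tokens. That work explicitly does not treat hard tokens or stability. Our backbone is known, but the unknown controls range over an infinite-dimensional class, the inputs are hard tokens, and equality is approximate.

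Venkatesh and Kurapath (2026) derive non-identifiability of steering vectors from null spaces of a linearized output map. Under (W), Theorem 3.4 shows that small steering vectors generically have no exact ambiguity once all prompts are observed.

**Techniques.** The logarithmic kernel of iterated causal averaging is classical, and Chowdhury (2026) uses it to explain position bias. Hu et al. (2026) study Cesàro limits of attention on repeated contexts. Our use of that kernel is to separate frozen paths from controlled paths.

The first step of Proposition 3.3 is a dimension count in the style of the finite witness theorem (Amir et al., 2023), and its last step is parametric transversality. Theorem 4.2 adapts the analytic injectivity argument of Nikolaou et al. (2025) to rotary positions.

## 6 Conclusion and Limitations

**Conclusion.** In generic causal decoders satisfying (W), the long-range response records the feed-forward inputs of every layer in a form that bypass controls of finite strength cannot alter independently. Consequently, coarsening a weak linear control at comparable strength incurs a first-order error at every capacity.

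**Limitations.** The constants may be extremely small, the lengths very large, and the test strings are highly repetitive. An almost-everywhere statement also does not certify a particular checkpoint.

The results concern reproducing an adaptation in exact arithmetic, so they are compatible with SURF's benchmark accuracy. They do not cover bidirectional or sliding-window attention, sequence-level routers, or serial controls beyond the rank budget.

## A Theoretical Results

A superscript $\circ$ denotes the frozen model, and $\phi_k$ is $\Phi_k$ restricted to one token.

The map $N$ is an analytic diffeomorphism onto the open unit ball, with bounded derivatives of every order. Each $\phi_k$ is therefore Lipschitz, and (2) gives

$$|Z-Z^\circ|\le C\gamma\qquad\text{when }\|g\|\le\gamma.\tag{5}$$

Constants may depend on the backbone and on $\gamma_0$. They do not depend on $m$, $T$, $\gamma$ or the controls unless stated.

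### A.1 Proof of Proposition 3.1

Fix $b$ and put $n=Tm$. Run the model on $m$ copies of $b$ followed by $n-m$ copies of $a$, and set $e_i^k=x_i^k-z^k$. By causality, $x_i^{2L}$ is the final state on a string of length $i$.

*Step 1 (decay scales).* Define

$$(\mathcal Hf)(t)=\frac1t\int_0^tf,\qquad \omega_0(t)=\min\{1,t^{-2}\},\qquad \omega_\ell=\mathcal H^\ell\omega_0.$$

These functions are nonincreasing and satisfy $\omega_{\ell-1}\le\omega_\ell\le1$. Induction gives $1/t\le\omega_\ell(t)\le C(1+\log t)^{\ell-1}/t$ for $\ell,t\ge1$. Hence

$$\omega_{\ell+1}^2\le C\omega_{\ell},\qquad \mathcal H(\omega_\ell^2)\le C\omega_1\quad(\ell\ge0),\qquad \int_0^T\omega_{L-1}\le C(\log T)^{L-1}.\tag{6}$$

We identify a function $\omega$ with the sequence $\omega(i/m)$. The Cesàro matrix $(\mathbf Hf)_i=i^{-1}\sum_{j\le i}f_j$ satisfies $\mathbf H\omega\le\mathcal H\omega$ for nonincreasing $\omega$.

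For a sequence $q$ with frozen counterpart $q^\circ$, write

$$q\prec\omega\quad\text{if}\quad |q^\circ|\le C\omega\ \text{ and }\ |q-q^\circ|\le C\gamma\omega.$$

In particular, $q\prec\omega$ implies $q=O(\omega)$.

*Step 2 (linearizing a block).* The derivative of $\mathrm{Attn}_\ell$ at the constant sequence $z=z^{2\ell-2}$ is

$$\mathcal L_{2\ell-1}=\sum_hP_{\ell h}(z)\otimes W_{\ell h}DN(z),$$

where $P_{\ell h}(z)$ is the attention matrix of that sequence. Derivatives of the attention weights do not contribute, since all values coincide. We claim that, for $0\le r\le L$, the relation $e\prec\omega_r$ implies

$$\mathcal L_{2\ell-1}e\prec\omega_{r+1},\qquad \mathrm{Attn}_\ell(z+e)-\mathrm{Attn}_\ell(z)-\mathcal L_{2\ell-1}e\prec\omega_1.\tag{7}$$

To prove this, evaluate the block on

$$X(\lambda,\tau)=z^\circ+\lambda(z-z^\circ)+\tau\big(e^\circ+\lambda(e-e^\circ)\big),\qquad \lambda,\tau\in[0,1].$$

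Then $\partial_\tau X=O(\omega_r)$, $\partial_\lambda X=O(\gamma)$ and $\partial_\lambda\partial_\tau X=O(\gamma\omega_r)$.

The output of a head at position $i$ is a ratio of two averages over $j\le i$ of functions of $(x_i,x_j)$. These functions have derivatives of order at most three bounded uniformly in $i-j$, and the denominator is bounded below.

Since $\omega_r(i/m)\le\omega_r(j/m)$, the first two $\tau$-derivatives of each average are $O(\mathbf H\omega_r)$ and $O(\mathbf H(\omega_r^2))$. The same bounds hold for the ratio, because $(\mathbf H\omega_r)^2\le\mathbf H(\omega_r^2)$. One additional $\lambda$-derivative multiplies each bound by $O(\gamma)$. Taylor's formula in $\tau$, integration in $\lambda$, and (6) give (7).

For a feed-forward block, let $\mathcal L_{2\ell}$ apply $E_{2\ell}$ at every position. The same argument without averaging shows that $e\prec\omega_r$ implies

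$$\mathcal L_{2\ell}e\prec\omega_r,\qquad \Phi_{2\ell}(y_\ell+e)-\Phi_{2\ell}(y_\ell)-\mathcal L_{2\ell}e\prec\omega_r^2.\tag{8}$$

*Step 3 (separating the paths).* Let $\nu=\mathrm{Attn}_1(z^0+e^0)-\mathrm{Attn}_1(z^0)$. It does not depend on the control. We have $e^0\prec\omega_0$ and, by (7), $\nu\prec\omega_1$.

We show by induction that, for $k\in\{2\ell-1,2\ell\}$, we have $e^k\prec\omega_\ell$ and

$$e^1=\nu+\mu^1+q^1,\qquad e^k=\mathcal L_ke^{k-1}+\mu^k+q^k\quad(k\ge2),\tag{9}$$

where $\mu_i^k\in\operatorname{col}B_k$, $\mu^k=O(\gamma\omega_\ell)$ and $q^k\prec\omega_{\ell-1}$.

Let $\mu^k$ be the change in $B_k\psi_k$ from its value on $a$. Its arguments change by $O(\omega_\ell)$, by the induction hypothesis, (7) and (8). So (2) gives the bound on $\mu^k$. The sequence $q^k$ collects the remaining terms:

- The change in $f_k$. This is $O(\gamma\omega_{\ell-1})$ because $f_k$ reads only sites up to $2\ell-2$, and it vanishes in the frozen model.
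- For odd $k$, the skip connection $e^{k-1}\prec\omega_{\ell-1}$.
- For odd $k\ge3$, the remainder in (7). Here $\omega_1\le\omega_{\ell-1}$.
- For even $k$, the remainder in (8). Here $\omega_\ell^2\le C\omega_{\ell-1}$.

This proves (9), and $e^k\prec\omega_\ell$ follows.

Put $\mathcal L_{>k}=\mathcal L_{2L}\cdots\mathcal L_{k+1}$. It has $L-\ell$ attention factors, so $\mathcal L_{>k}q^k\prec\omega_{L-1}$. Unrolling (9) gives

$$e^{2L}=\mathcal L_{>1}\nu+\sum_k\mathcal L_{>k}\mu^k+q,\qquad q\prec\omega_{L-1}.\tag{10}$$

The remainders for $g$ and $g'$ have the same frozen counterpart. Hence $q-q'=O(\gamma\omega_{L-1})$.

*Step 4 (averaging out rotary positions).* Fix $T$ and let $m\to\infty$. Put

$$\langle f\rangle=\frac1m\sum_{i\le n}f_i,\qquad \|f\|_*=\max_{i'\le n}\frac1n\Big|\sum_{i\le i'}f_i\Big|.$$

We claim that

$$\langle\mathcal L_{>k}f\rangle-E_{>k}\langle\mathbf H^{L-\ell}f\rangle\longrightarrow0,\tag{11}$$

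uniformly over $\|f\|_\infty\le1$ and all $Z$, together with the first derivatives in $Z$ at fixed $f$.

Each matrix $P=P_{\ell h}(z)$ has entries $P_{ij}=w_{i-j}/(w_0+\dots+w_{i-1})$ for $j\le i$. The numbers $w_r$ are bounded above and away from zero. Their Cesàro means converge to some $\kappa>0$. This convergence is uniform in $z$, by equicontinuity in $N(z)$ on the closed unit ball.

Fix $\theta\in(0,1)$. Rows $i\le\theta n$ contribute at most $2\theta$ to $\|(P-\mathbf H)f\|_*$. In the other rows,

$$P_{ij}-\frac1i=\frac{w_{i-j}-\kappa}{\kappa i}+o(1/n).$$

The partial sums of $w_r-\kappa$ over $r<n$ are uniformly $o(n)$. By summation by parts, the sum of the displayed entries over $\max(j-1,\theta n)<i\le i'$ is $o(1)$, uniformly in $j$ and $i'$. As $\theta$ is arbitrary, $\|(P-\mathbf H)f\|_*\to0$ uniformly.

Next, $\|\mathbf Hf\|_*\le\theta\|f\|_\infty+\|f\|_*/\theta$ for every $\theta\in(0,1)$. So $\mathbf H$ preserves convergence to zero in $\|\cdot\|_*$ for bounded sequences. The identity

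$$P_1\cdots P_r-\mathbf H^r=\sum_{j=1}^r\mathbf H^{j-1}(P_j-\mathbf H)P_{j+1}\cdots P_r$$

then extends the convergence to products. Expanding $\mathcal L_{>k}$ over heads and using $|\langle f\rangle|\le T\|f\|_*$ proves (11).

The left side of (11) has second derivatives in $Z$ bounded by $CT$ on all of space, uniformly in $m$. Landau's inequality $\|DF\|_\infty^2\le C\|F\|_\infty\|D^2F\|_\infty$ proves the claim about first derivatives.

Now subtract the two instances of (10). Apply (11) to the sequences $\mu^k/\gamma$ and $\mu'^k/\gamma$. Apply its derivative version to the common sequence $\nu$, using $|Z-Z'|\le C\gamma$. For all large $m$, uniformly in the controls, (6) gives

$$\langle e^{2L}-e'^{2L}\rangle\in\big(E_{>1}(Z)-E_{>1}(Z')\big)\langle\mathbf H^{L-1}\nu\rangle+S+O\big(\gamma(\log T)^{L-1}\big),\tag{12}$$

where

$$S=\sum_kE_{>k}(Z)\operatorname{col}B_k+\sum_kE_{>k}(Z')\operatorname{col}B'_k.$$

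This subspace does not depend on $b$, and its dimension is at most $\rho(g)+\rho(g')$.

*Step 5 (the leading coefficient).* At position $\lceil tm\rceil$ with $t>1$, the mass that head $h$ of the first layer assigns to the copies of $b$ tends to

$$\frac{\kappa_h(a,b)}{\kappa_h(a,b)+(t-1)\kappa_h(a,a)}.$$

For $t\le1$, the sequence $\nu$ is constant. Hence $\nu_{\lceil tm\rceil}$ converges boundedly to a function $v_b\,t^{-1}\mathbf 1_{t>1}+O(\omega_0(t))$. Bounded convergence and (6) give

$$\lim_{m\to\infty}\langle\mathbf H^{L-1}\nu\rangle=\frac{(\log T)^L}{L!}\,v_b+O\big((\log T)^{L-1}\big).\tag{13}$$

All final states under consideration lie in a bounded set. On that set the readout has a Lipschitz inverse, by the rank assumption on $W_{\rm out}$. The left side of (12) therefore has norm at most $CT\,\mathrm{err}_n(g,g')$.

Finally, $E_{>1}(Z)-E_{>1}(Z')=O(\gamma)$ by (5). Choose $m$ large enough for all $b$, substitute (13) into (12), and divide by $(\log T)^L/L!$. This proves (3). □

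### A.2 Proof of Proposition 3.3

Let $M_\ell(y)=D\eta_\ell(N(y))DN(y)$, so that $J_\ell=I+U_\ell M_\ell$. Factor the signature as

$$\Theta(Y)=\Theta_{>\ell}\,J_\ell(y_\ell)\,\Theta_{<\ell}.$$

*Step 1 (neurons separate tangent spaces).* Fix $w\ne0$ and a $p$-dimensional subspace $\mathcal C\subset\mathbb R^d$. We claim that almost every choice of the neuron weights of a layer satisfies

$$D\eta(w)\xi\ne D\eta(w')\xi',\qquad D^2\eta(w)[\zeta,\xi]\ne D\eta(w)\xi'\tag{14}$$

simultaneously for all unit $\xi\in\mathcal C$, unit $\zeta$, $w'\ne w$ and $\xi'\in\mathbb R^d$.

Fix these auxiliary variables. For one neuron, each of the two forbidden equalities is an analytic equation in its weights $(\alpha,\beta)$. We first check that neither is an identity. Set $\beta=\alpha$, and use $t\,\mathrm{SiLU}(t)=t^2/2+t^3/4+\cdots$ to compare terms of degrees two and three in $\alpha$.

The first identity would give

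$$(\alpha\cdot w)(\alpha\cdot\xi)=(\alpha\cdot w')(\alpha\cdot\xi'),\qquad (\alpha\cdot w)^2(\alpha\cdot\xi)=(\alpha\cdot w')^2(\alpha\cdot\xi').$$

The first polynomial is nonzero, so division yields $w=w'$, a contradiction. The second identity would give

$$(\alpha\cdot\zeta)(\alpha\cdot\xi)=(\alpha\cdot w)(\alpha\cdot\xi'),\qquad 2(\alpha\cdot w)(\alpha\cdot\zeta)(\alpha\cdot\xi)=(\alpha\cdot w)^2(\alpha\cdot\xi').$$

These force $(\alpha\cdot\zeta)(\alpha\cdot\xi)\equiv0$, also a contradiction.

At a zero of a nonzero analytic function, some partial derivative of order at least zero vanishes and has nonzero gradient. Apply this to each neuron's equation in that neuron's own weights. Different neurons have disjoint weights. So, in the joint space of weights and auxiliary variables, each forbidden vector equality is confined to countably many submanifolds of codimension $d_{\rm ff}$.

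The auxiliary variables of either equality have dimension at most $2d+p-1<d_{\rm ff}$. The projection of these submanifolds to the weights is therefore null, which proves (14).

*Step 2 (revealing the weights in order).* The matrix $\Theta_{<1}=[v_{b_1},\dots,v_{b_p}]$ is analytic in the weights. When all $Q_{1h}$ vanish, its columns are $W_1(u_{b_j}-u_a)$. These can be made independent, so $\Theta_{<1}$ has rank $p$ almost everywhere.

Take $Y=Y(g)$. Both $y_\ell$ and $\Theta_{<\ell}$ are determined by the weights preceding $\mathrm{FFN}_\ell$. Condition on those weights, and suppose that $y_\ell\ne0$ and $\operatorname{rank}\Theta_{<\ell}=p$. Apply Step 1 with $w=N(y_\ell)$ and $\mathcal C=\operatorname{col}(DN(y_\ell)\Theta_{<\ell})$. Since $N$ is a diffeomorphism onto its image, almost every choice of neurons gives:

- **(a)** For every $y'\ne y_\ell$, the columns of $M_\ell(y_\ell)\Theta_{<\ell}$ are independent modulo $\operatorname{col}M_\ell(y')$.
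- **(b)** For every $\zeta_\ell\ne0$, the columns of $DM_\ell(y_\ell)[\zeta_\ell]\Theta_{<\ell}$ are independent modulo $\operatorname{col}M_\ell(y_\ell)$.

For almost every $U_\ell$, the matrix $J_\ell(y_\ell)$ is invertible. For almost every choice of the next attention weights, $W_{\ell+1}$ is injective on $\operatorname{col}(J_\ell(y_\ell)\Theta_{<\ell})$, because $p\le d_v$.

By induction and Fubini's theorem, the following holds almost everywhere on the set where no $y_\ell$ is zero. Properties (a) and (b) hold in all layers, and $\operatorname{rank}\Theta(Y)=p$. In particular, every $\Theta_{>\ell}$ has $p$ independent rows.

*Step 3 (transversality in the down projection).* Fix $\ell$, a set of $p$ rows, and all weights except $U_\ell$. Treat $\pi=(Y,Y',c)\in\mathbb R^{2dL+1}$ as a free variable. Let $F(U_\ell,\pi)$ be the chosen rows of $\Theta(Y)-c\,\Theta(Y')$. This $p\times p$ matrix is affine in $U_\ell$.

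Let $\mathcal O$ be the open set of $\pi$ for which $U_\ell\mapsto F(U_\ell,\pi)$ is onto. Over $\mathcal O$, the map $F$ is a submersion. The $p\times p$ matrices of rank less than $s$ form finitely many submanifolds of codimension at least

$$(p-s+1)^2>2dL+1.$$

Their preimage thus projects to a null set of matrices $U_\ell$. The corresponding exceptional set of backbones is $\sigma$-compact, so Fubini's theorem applies. Almost every backbone therefore has $\operatorname{rank}F\ge s$ for every layer, every row set and every $\pi\in\mathcal O$.

Now let $Y=Y(g)$ and $Y'\ne Y$, and choose $\ell$ with $y'_\ell\ne y_\ell$. By (a), an increment of $U_\ell$ can vanish on $\operatorname{col}M_\ell(y'_\ell)$ while mapping $M_\ell(y_\ell)\Theta_{<\ell}$ to any prescribed $X\in\mathbb R^{d\times p}$. With $\pi$ held fixed, this changes $\Theta(Y)-c\,\Theta(Y')$ by $\Theta_{>\ell}X$. Choosing $p$ independent rows of $\Theta_{>\ell}$ shows that $\pi\in\mathcal O$. This proves (R1).

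For (R2), repeat the argument with $\pi=(Y,\zeta,c)$ and the matrix $c\,\Theta(Y)+D\Theta(Y)[\zeta]$. If $\zeta_\ell\ne0$, an increment of $U_\ell$ vanishing on $\operatorname{col}M_\ell(y_\ell)$ affects only the term

$$\Theta_{>\ell}\,U_\ell\,DM_\ell(y_\ell)[\zeta_\ell]\,\Theta_{<\ell}.$$

Property (b) then gives surjectivity. If $\zeta=0$, then $c\ne0$ and the rank is $p\ge s$. □

### A.3 Proof of Theorem 3.4

Write $\sigma_s$ for the $s$-th largest singular value.

*Step 1 (stable separation).* Let $(Y',c)$ range over a fixed compact set. We claim that there are $c_0>0$ and a neighborhood $\mathcal U$ of $Y_0$ such that

$$\sigma_s\big(\Theta(Y)-c\,\Theta(Y')\big)\ge c_0|Y-Y'|\qquad(Y\in\mathcal U).\tag{15}$$

Otherwise there are sequences $Y_j\to Y_0$, $Y'_j\to Y'$ and $c_j\to c$, with $Y_j\ne Y'_j$, along which the left side is $o(|Y_j-Y'_j|)$. If $Y'\ne Y_0$, this contradicts (R1). If $Y'=Y_0$ and $c\ne1$, it contradicts (R2) with $\zeta=0$.

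In the remaining case, divide the matrix by $|Y_j-Y'_j|+|1-c_j|$. A subsequence converges to $\bar c\,\Theta(Y_0)+D\Theta(Y_0)[\zeta]$ with $(\bar c,\zeta)\ne0$. The limit has rank less than $s$, contradicting (R2).

*Step 2 (removing low-rank terms).* We have

$$DN(z)=\frac{I-N(z)N(z)^\top}{\sqrt{|z|^2+\epsilon_0}}.$$

Hence $E_{>1}(Z)[v_{b_1},\dots,v_{b_p}]$ differs from $c(Z)\Theta(Y)$ by a matrix of rank at most $L-1$, where

$$c(Z)=\prod_{\ell=2}^L\big(|z^{2\ell-2}|^2+\epsilon_0\big)^{-1/2}.$$

By (5), the states are bounded and $c(Z),c(Z')$ lie in a fixed compact subset of $(0,\infty)$.

Proposition 3.1 now places $c(Z)\Theta(Y)-c(Z')\Theta(Y')$ within distance $C(T\,\mathrm{err}_n+\gamma/\log T)$ of a matrix of rank at most $\rho_*+2L-2<s$. Its $s$-th singular value is at most this distance. Using (15), and the readout bound $|y_{L+1}-y'_{L+1}|\le C\,\mathrm{err}_1$, we obtain

$$\delta\le C_1\Big(T\,\mathrm{err}_n(g,g')+\frac\gamma{\log T}\Big).$$

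*Step 3 (choosing the length).* Take $T=\max\{3,\lceil e^{2C_1\gamma/\delta}\rceil\}$. Then $\mathrm{err}_n\ge\delta/(2C_1T)$.

By (5), the ratio $\gamma/\delta$ is bounded away from zero. Thus $2C_1T\le e^{A\gamma/\delta}$ for a suitable $A$, which proves (4). An upper bound on $\gamma/\delta$ leaves finitely many values of $T$, and we take the largest corresponding $n$. □

### A.4 Proof of Theorem 4.1

Set $\phi_{2L+1}=\mathrm{id}$. For each token define the displacement

$$\Delta_\ell(g)=y_{\ell+1}-\phi_{2\ell+1}(\phi_{2\ell}(y_\ell)).$$

Then $|\Delta_\ell(g)-\Delta_\ell(g')|\le C\delta$. Moreover, $\Delta_\ell(g')=0$ if a coarse control $g'$ skips layer $\ell$.

**(i) Weak controls.** For almost every backbone, the frozen states have three properties:

- Every $y_\ell^\circ(a)$ is nonzero.
- Every $D\phi_{2\ell+1}(z^{\circ,2\ell}(a))$ is invertible.
- For each $\ell$, the vectors $z^{\circ,2\ell-2}(a)$, $a\in\mathcal V$, span $\mathbb R^d$.

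Each property is the nonvanishing of an analytic function. Each holds when the block weights are zero and the embeddings are nonzero and spanning.

By Proposition 3.3, we may also assume that the frozen point $Y^\circ$ is regular for every token. For small $\gamma$, the control $\gamma G$ has strength $O(\gamma)$, and $Y(\gamma G)$ lies in the neighborhood supplied by Theorem 3.4. From here on, constants may depend on $G$ and $\Lambda$.

Let $g_\ell[a]$ be the vector that a control $g$ writes at layer $\ell$ on the string $a$. If $g$ writes only at layer outputs and has strength $O(\gamma)$, Taylor's formula gives

$$\Delta_\ell(g)=D\phi_{2\ell+1}(z^{\circ,2\ell}(a))\,g_\ell[a]+O(\gamma^2).\tag{16}$$

For $g=\gamma G$, we have $g_\ell[a]=\gamma G_\ell z^{\circ,2\ell-2}(a)+O(\gamma^2)$.

Form the matrix whose columns, indexed by $(\ell,a)$, are $G_\ell z^{\circ,2\ell-2}(a)$. It has rank $D$, and it has a nonzero column for each active layer. Compare it with the matrix of columns $g'_\ell[a]/\gamma$. The latter either vanishes on all columns of an active layer or has rank less than $D$. In both cases, the distance between the two matrices is bounded below by a positive constant independent of $g'$ and $\gamma$.

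By (16) and invertibility, some token has $\delta\ge c_1\gamma$ once $\gamma$ is small. The exponent in (4) is then bounded. Since the vocabulary is finite, Theorem 3.4 gives $\mathrm{err}_n\ge c\gamma$ with $c$ and $n$ independent of $g'$ and $\gamma$.

**(ii) Controls of any size.** Fix a token. The vectors $y_\ell(G)$ and $\Delta_\ell(G)$ are jointly analytic in the backbone and the factors.

With zero block weights and $G=0$, each $y_\ell$ is the embedding. With zero block weights and only $G_\ell$ nonzero, $\Delta_\ell=G_\ell z^0$. Almost everywhere, therefore, all $y_\ell$ are nonzero, and $\Delta_\ell(G)\neq0$ whenever $r_\ell>0$.

Failure of regularity defines a $\sigma$-compact set of backbones and factors. By Proposition 3.3 and Fubini's theorem, $Y(G)$ is regular for almost every backbone and almost every choice of factors.

A coarse control that skips an active layer has

$$\delta\ge C^{-1}\min_{\ell:\,r_\ell>0}|\Delta_\ell(G)|>0.$$

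Apply Theorem 3.4 with $Y_0=Y(G)$ and $\gamma=\gamma_0=\max\{\Lambda,\|G\|\}$. The bound (4) increases with $\delta$, so it gives $c$ and $n$ independent of $g'$. □

### A.5 Proof of Theorem 4.2

Call two strings equivalent if they are equal or are both repetitions of the same token. Every controlled model has the same final state on equivalent strings.

*Step 1 (the frozen state separates the classes).* We claim that, for almost every backbone, the last-token state $x^{\circ,2L-2}(w)$ distinguishes all inequivalent strings. There are countably many pairs, and the states are analytic in the weights. It suffices to separate each pair $w,w'$ with one choice of weights.

If the last tokens differ, take distinct embeddings and zero blocks. Otherwise, let the lengths be $n\le n'$, and switch off everything except one head in the first layer.

For a token $c$, choose normalized embeddings $u_b=\frac12(1,\mathbf 1_{b=c},0,\dots,0)$. Let the query and key read the first coordinate, and let the value read the second. The query can be any vector $q$ in the specified rotation plane. The key at lag $r$ is a unit vector $\pi_r$ in that plane, and the vectors $\pi_r$ are distinct and never antipodal. The head computes

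$$F_w(q)=\frac{\sum_{r<n}\chi_r\,e^{\langle q,\pi_r\rangle}}{\sum_{r<n}e^{\langle q,\pi_r\rangle}},\qquad \chi_r=\mathbf 1[w_{n-r}=c].$$

If $F_w\equiv F_{w'}$, clearing denominators gives

$$\sum_{r<n,\ t<n'}(\chi_r-\chi'_t)\,e^{\langle q,\pi_r+\pi_t\rangle}=0\qquad\text{for all }q.$$

A nonzero sum of two planar unit vectors determines the unordered pair, and distinct exponentials are linearly independent. The exponent $2\pi_r$ therefore gives $\chi_r=\chi'_r$ for $r<n$. The exponent $\pi_r+\pi_t$ gives $\chi_r=\chi'_t$ for $r<n\le t<n'$.

If this holds for every $c$, then either $w=w'$ or both strings repeat one token. This proves the claim.

*Step 2 (the control).* Define

$$f_{2L}\big(x^{\circ,2L-2}(w)\big)=x^{2L}(w)-x^{\circ,2L}(w),$$

where $x^{2L}(w)$ is the final state under $g$. Set $f_{2L}=0$ elsewhere, and use no other control. By Step 1, this function is well defined, and it reproduces $g$ on every string.

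Strings of length at most $n$ prescribe only finitely many values, which a sum of smooth bump functions interpolates. □
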